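# Sharp Limits of PID Acceleration in Distributed Optimization over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the second-order PID algorithm of Tao, Yue and Cao can converge over a fixed, strongly connected, weight-balanced digraph. The gains are bounded, and every local cost is smooth and strongly convex with condition number $\kappa$. Up to graph-dependent constants, the best worst-case exponential rate is $\kappa^{-1/2}$ if the Laplacian is symmetric and $\kappa^{-2/3}$ otherwise. Without the derivative term it is $\kappa^{-1}$ whenever the Laplacian has a nonreal eigenvalue. For circulant digraphs, we also replace the PID term by an arbitrary finite-order linear controller with integral action and the same high-frequency bound. The best rate is then $\kappa^{-\min\{2/3,\ \pi/(2\pi-2\theta)\}}$, where $\theta$ is the largest argument of a nonzero Laplacian eigenvalue. Thus no such controller improves the order of PID when $\theta\ge\pi/4$.

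## I. Introduction

In distributed optimization (DO), networked agents minimize a sum of private costs. Many continuous-time solvers apply a proportional-integral (PI) controller to the consensus error [1], [2]. Following Zhu and Tian [3], Tao, Yue and Cao [4] added derivative action. Their second-order algorithm couples heavy-ball agents through a PID controller. They report faster convergence in simulations, and they leave directed topologies for future work.

On balanced digraphs, PI dynamics can fail for some gains and converge for others [2], [5]. Less is known about acceleration. The heavy-ball method of [6] is accelerated in experiments, and the Nesterov-type method of [7] provably attains the order $\kappa^{-1/2}$. The oracle bound of [8] also has this order on a fixed graph, so it cannot separate PI from PID. Other known obstructions come from time-varying graphs [9], growing networks [10] or time discretization [11], [12]. None of them applies here. Indeed, the centralized heavy-ball flow is accelerated on all smooth strongly convex costs (see [12] and its references).

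This paper finds the exact dependence on $\kappa$ of the second-order algorithm in [4], with bounded gains, on every strongly connected balanced digraph. Any asymmetry changes the exponent from $1/2$ to $2/3$, even for convex quadratic costs. On circulant digraphs we also find the best exponent over linear controllers of arbitrary order. To our knowledge, these are the first sharp rate bounds for PID-type DO on digraphs. They limit this architecture, not all distributed algorithms, as [7] shows.

Several ideas are borrowed. The instability is a form of flutter under circulatory forces [13]. Cycles obtained by interpolation appear in [11], [14], and phase restrictions at harmonic frequencies appear in [15]. Analytic function theory is used to bound optimization rates in [16], and the phase of a Laplacian is used for synchronization in [17]. Our general controller follows Bode's constant-phase design [18] and fractional PID control [19]. Our convergence test uses the Popov and Yakubovich multipliers with a homotopy argument, as in the framework of [20].

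Section II sets up the problem, and Section III states the results. Section IV gives two examples, and Section V concludes. All proofs are in the Appendix.

## II. PRELIMINARY

### A. Notations

Agents are indexed by $j=1,\dots,N$ with $N\ge2$, and $i$ is the imaginary unit. We identify $\mathbb C^k$ with $\mathbb R^{2k}$, with inner product $\langle x,y\rangle=\operatorname{Re}x^*y$. For a matrix, $\operatorname{Re}W=(W+W^*)/2$.

Throughout, $L$ is the Laplacian of a strongly connected weight-balanced digraph. Hence $L\mathbf 1=L^{\mathrm T}\mathbf 1=0$, and the eigenvalues of $L$ on $\mathbf 1^\perp$ have positive real parts. Their largest argument is denoted by $\theta\in[0,\pi/2)$. We write $u\lesssim v$ if $u\le Kv$ for a constant $K$ depending only on $L$, and $u\asymp v$ if also $v\lesssim u$.

Two published results are used.

**Lemma 1** (Wells [21]; see also [22]). Let $S\subset\mathbb R^n$, $G:S\to\mathbb R^n$ and $\rho>0$. Suppose that, for all $x,y\in S$,
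$$\tfrac12\big|\langle G(x)+G(y),x-y\rangle\big|\le\tfrac\rho4\|x-y\|^2-\tfrac1{4\rho}\|G(x)-G(y)\|^2 .$$
Then some $g:\mathbb R^n\to\mathbb R$ with $\rho$-Lipschitz gradient satisfies $g=0$ and $\nabla g=G$ on $S$.

**Lemma 2** (strict Kalman–Yakubovich–Popov lemma [23], applied to $A+rI$). Let $\dot\zeta=A\zeta+Bu$ be a real system such that $A$ has no eigenvalue on the line $\operatorname{Re}s=-r$. Let $J(\zeta,u)$ be a real quadratic form. Suppose the Hermitian form $u\mapsto J((sI-A)^{-1}Bu,u)$ is negative definite at every point of the line, including infinity. Then there are a quadratic form $V(\zeta)$ and $\epsilon>0$ such that $\dot V+2rV+J\le-\epsilon\|\zeta\|^2$.

### B. Problem Statement

The agents seek the minimizer $z^*$ of $\sum_jf_j(z)$ over $\mathbb R^n$.

**Assumption 1.** Each $f_j$ is $m$-strongly convex and $l$-smooth. We put $\kappa=l/m$.

Let $e_j=\sum_kL_{jk}x_k$ be the consensus error of agent $j$. Consider
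$$
\begin{aligned}
\ddot x_j&=-c_1\nabla f_j(x_j)-c_2e_j-\mathsf c^{\mathrm T}\lambda_j-c_4\dot e_j-c_5\dot x_j,\\
\dot\lambda_j&=\mathsf A\lambda_j+\mathsf b\,e_j,\qquad \textstyle\sum_j\lambda_j(0)=0 .
\end{aligned}\tag{1}
$$
The real minimal realization $(\mathsf A,\mathsf b,\mathsf c)$ acts on each coordinate separately. The controller has transfer function
$$C(s)=c_4s+c_2+\mathsf c^{\mathrm T}(sI-\mathsf A)^{-1}\mathsf b .$$
Algorithm 2 of [4] is the case $(\mathsf A,\mathsf b,\mathsf c)=(0,1,c_3)$, where $C(s)=c_4s+c_2+c_3/s$.

**Definition 1.** A *linear design* is a choice of parameters with $0<c_1l\le1$ and $0\le c_5\le1$, such that $C$ has a pole at $0$ and
$$|C(s)|\le3|s|\qquad(\operatorname{Re}s\ge0,\ |s|\ge1).\tag{2}$$
It is a *PID design* if $C(s)=c_4s+c_2+c_3/s$ with $c_2,c_4\in[0,1]$ and $c_3\in(0,1]$. A *PI design* is a PID design with $c_4=0$. Designs, including their order, may depend on $L$, $m$ and $l$.

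**Definition 2.** A design *has rate* $r>0$ if $\|x_j(t)-z^*\|=O(e^{-rt})$ for every $n$, all costs satisfying Assumption 1, and all solutions of (1). The suprema of $r$ over the three classes are $R_{\rm lin}(\kappa)$, $R_{\rm PID}(\kappa)$ and $R_{\rm PI}(\kappa)$.

**Remark 1.** Some bound on the gains is necessary, because rescaling time multiplies the rate by any factor. For the same reason, other fixed bounds change only the constants below. Assumption 1 requires local convexity, which [4] does not. Our impossibility results therefore also hold when nonconvex local costs are allowed.

We use the abbreviations
$$a=c_1l,\qquad b=c_1m=a/\kappa,\qquad\gamma=c_5+\sqrt b,\qquad p(s)=s^2+c_5s+b .$$

## III. MAIN RESULTS

This section treats PID controllers first and general linear controllers second.

### A. The Best Rate of PID Coupling

Identical quadratic costs give the first restrictions.

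**Lemma 3.** Let a linear design have rate $r$. For every nonzero eigenvalue $\mu$ of $L$, the function $p+\mu C$ takes no value in $[b-a,0]$ on $\operatorname{Re}s>-r$. Moreover,
$$\kappa r^2\le a\le1,\qquad 2r\le c_5\le\frac{2a}{\kappa r},\qquad\gamma\le\frac{3a}{\kappa r}.\tag{3}$$
A PID design also satisfies $c_3\gtrsim ra$.

*Proof:* See Appendix A.

Unequal Hessians couple the average of the agents to their disagreement. On a digraph, this can supply the energy that friction removes.

**Lemma 4.** If $L\ne L^{\mathrm T}$, there is $\eta\in(0,1)$, depending only on $L$, with the following property. Suppose that for some $\omega>0$ the number $C=C(i\omega)$ satisfies $0<c_5\omega\le\eta|C|<\infty$ and one of these conditions:

- I: $\arg C\in[-\frac\pi2,\eta]$, $\ \gamma\le\eta\omega$, $\ \omega^2\le\eta a$, and $c_5|C|\le\eta a\omega$.
- II: $\arg C\in[-\frac\pi2,-\frac\pi2+\eta]$, $\ b\le\eta c_5\omega$, $\ \omega\le c_5$, and $|C|\le\eta a$.

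Then (1) has a nonconstant periodic solution for some quadratic costs satisfying Assumption 1.

*Proof:* See Appendix B.

The next lemma provides the matching guarantees.

**Lemma 5.** Consider a linear design with $c_5>0$, and put $r=\min\{c_5/6,\ b/c_5\}$. Suppose that $p+\mu C$ has no zero on $\operatorname{Re}s\ge-r$ for any nonzero eigenvalue $\mu$. Suppose also that, on $\operatorname{Re}s=-r$, the restriction of $\mathbf W=(pI+CL)^{-1}$ to $\mathbf 1^\perp$ satisfies
$$\|\mathbf W\|\le\frac1{2a},\qquad\operatorname{Re}[(s+2r)\mathbf W]\succ-\frac{c_5}{12a}\Big(1+\frac{|s|^2}a\Big)I.\tag{4}$$
Then the design has rate $r$.

*Proof:* See Appendix C.

**Theorem 1.** On every strongly connected weight-balanced digraph, and for all $\kappa\ge1$:

1. If $L=L^{\mathrm T}$, then $R_{\rm PID}(\kappa)\asymp\kappa^{-1/2}$.
2. If $L\ne L^{\mathrm T}$, then $R_{\rm PID}(\kappa)\asymp\kappa^{-2/3}$.
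3. If $L$ has a nonreal eigenvalue, then $R_{\rm PI}(\kappa)\asymp\kappa^{-1}$.

The same orders hold if Definition 2 is restricted to quadratic costs.

*Proof:* See Appendix D.

**Remark 2.** Part 1 is the usual accelerated order and serves as a baseline. Parts 2 and 3 show that, when $L$ has a nonreal eigenvalue, the derivative term gains a factor of order exactly $\kappa^{1/3}$. The first-order PID algorithm of [4] cannot do this with $c_1l\le1$. For identical costs $m\|z\|^2/2$ and identical initial states, it reduces to $\dot z=-bz$, where $b\le1/\kappa$.

### B. The Best Rate of General Linear Coupling

One may hope to restore full acceleration with more integrators, filters or lead compensation. Nonquadratic costs restrict all of these at once. For an eigenvalue $\mu$ of $L$, define
$$P_\mu(s)=1+\frac{a-b}{p(s)+\mu C(s)} .$$

**Lemma 6.** Let $L$ be circulant. If a linear design has a positive rate, $\kappa\ge16$ and $c_5^2\le a/8$, then every nonzero eigenvalue $\mu$ and every $\omega>0$ satisfy
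$$\arg P_\mu(i\omega)\le\pi-\arg p(i\omega)+704\,c_5\omega/a,\tag{5}$$
where the arguments are principal values.

*Proof:* See Appendix E.

**Theorem 2.** On every strongly connected digraph with circulant Laplacian, and for all $\kappa\ge1$,
$$R_{\rm lin}(\kappa)\asymp\kappa^{-\min\left\{\frac23,\ \frac{\pi}{2(\pi-\theta)}\right\}} .$$

*Proof:* See Appendix F.

A circulant $L$ is symmetric exactly when $\theta=0$. Comparing the two theorems gives the following.

**Corollary 1.** For circulant $L$, one has $R_{\rm PID}\asymp R_{\rm lin}$ if and only if $\theta=0$ or $\theta\ge\pi/4$. Linear designs attain the order $\kappa^{-1/2}$ if and only if $\theta=0$.

**Remark 3.** The constants in Theorem 2 do not depend on the order of the controller. For $0<\theta<\pi/4$, the optimal exponent is attained by a rational approximation of a controller containing a fractional derivative of order $2\theta/\pi$. The order of this approximation may grow with $\kappa$.

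## IV. NUMERICAL EXAMPLES

Both examples are computed in closed form.

### A. Example 1

Take the directed ring with four agents, so that $e_j=x_j-x_{j+1}$, and let
$$(c_1,\dots,c_5)=\big(\tfrac1{240},\tfrac18,\tfrac1{16},1,\tfrac1{20}\big).$$
This design converges for all identical strongly convex quadratic costs. Indeed, for $\mu\in\{1\pm i,2\}$, the equation $s^2+c_5s+h+\mu C(s)=0$ has only stable roots when $h$ is large. At a root $s=i\omega$, the imaginary part forces $|\omega|<1/3$. The real part then gives $h\le\frac19+\frac1{60}-\frac14<0$. So no root crosses the axis for $h>0$.

Now take, on $\mathbb C^2$,
$$f_j(z,y)=\tfrac12\big(19|z|^2+21|y|^2\big)+15\operatorname{Re}(i^jz\bar y).$$
Each Hessian has eigenvalues $20\pm\sqrt{226}$, so $\kappa<7.1$. Since $C(i/4)=1/8$ and $(4+3i)(36-27i)=15^2$, the algorithm has the periodic solution
$$x_j(t)=\big(15,\ -(4+3i)\,i^j\big)e^{it/4}.$$
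Checking each Laplacian mode separately misses this failure.

### B. Example 2

Give a ring of $N\ge3$ agents the weight $1+\epsilon$ in one direction and $1-\epsilon$ in the other, with $0<\epsilon\le1$. Then $\tan\theta=\epsilon\cot(\pi/N)$. Thus PID has the optimal order exactly when $\epsilon\ge\tan(\pi/N)$. For $N=20$, a ring size used in [4], the threshold is about $0.158$. For one-way rings, the best rates have the following orders.

| Ring | PI | PID | Linear |
|---|---|---|---|
| $N=3$ | $\kappa^{-1}$ | $\kappa^{-2/3}$ | $\kappa^{-3/5}$ |
| $N\ge4$ | $\kappa^{-1}$ | $\kappa^{-2/3}$ | $\kappa^{-2/3}$ |

## V. CONCLUSION

With bounded gains, second-order PID optimization has the exact exponent $2/3$ on every strongly connected balanced digraph with nonsymmetric Laplacian. On circulant digraphs, general linear controllers improve this exponent exactly when $0<\theta<\pi/4$. The best general controller on other digraphs, and the dependence of the constants on the graph, are not determined here.

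## VI. APPENDIX

### A. Appendix A

We first record a fact used in all the counterexamples. Suppose that $x$ is proportional to $e^{st}$ and $s$ is not a pole of $C$. Then $\lambda_j=(sI-\mathsf A)^{-1}\mathsf be_j$ solves the second equation of (1). It has zero sum because $\sum_je_j=0$, and the controller output is $C(s)e_j$. If all $e_j$ vanish, we take $\lambda=0$ for any $s$.

Let $f_j(z)=h|z|^2/(2c_1)$ on $\mathbb C$, with $h\in[b,a]$, and let $Lu=\mu u$. Then $ue^{st}$ is a solution whenever $p(s)+\mu C(s)=b-h$. This proves the first claim.

Taking $u=\mathbf 1$ and $h=b$ shows that $p=(s+z_1)(s+z_2)$ with $\operatorname{Re}z_k\ge r$. Hence $b\ge r^2$, $c_5\ge2r$ and $c_5/b=1/z_1+1/z_2\le2/r$. Together with $\sqrt b\le b/r$, these give (3).

For PID and $h=a$, the roots of
$$s^3+(c_5+\mu c_4)s^2+(a+\mu c_2)s+\mu c_3$$
have modulus at least $r$. Summing their reciprocals gives $|a+\mu c_2|\le3|\mu|c_3/r$. Since $\operatorname{Re}\mu>0$, we obtain $c_3\gtrsim ra$. ∎

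### B. Appendix B

In this proof, implied constants do not depend on $\eta$.

(i) *A Gram matrix.* Consider the real-linear map $T(X)=((LX)_{jj})_j$ from Hermitian matrices to $\mathbb C^N$. Since $T(w\mathbf 1^{\mathrm T}+\mathbf 1w^*)=Lw$, its range contains all vectors with zero sum. The sum of the entries of $T(X)$ is $\operatorname{tr}(LX)$. This is positive for $X=I$, and equals $\frac i2\|L-L^{\mathrm T}\|_F^2$ for $X=i(L^{\mathrm T}-L)$. Thus $T$ is onto. Fix a real-linear right inverse $T^+$.

A positive multiple $Y$ of $I-\epsilon i(L^{\mathrm T}-L)$, with $\epsilon>0$ small, satisfies $Y\succ0$ and $\operatorname{tr}(LY)=Ne^{-i\vartheta}$ for some $\vartheta\in(0,\pi/2)$. Choose $w$ with $Lw=e^{-i\vartheta}\mathbf 1-T(Y)$. For large $k$,
$$X_0=Y+w\mathbf 1^{\mathrm T}+\mathbf 1w^*+k\mathbf 1\mathbf 1^{\mathrm T}\succ0,\qquad T(X_0)=e^{-i\vartheta}\mathbf 1 .$$

(ii) *Energy balance at each agent.* Let $\eta\le\vartheta/2$, and put
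$$\varphi=\vartheta-\arg C\in[\tfrac\vartheta2,\vartheta+\tfrac\pi2],\qquad \tau=\frac{c_5\omega}{|C|\sin\varphi}\lesssim\eta .$$
For $\xi\in\mathbb R^N$, define
$$X_1=X_0+T^+(i\xi|C|/C),\qquad X=\mathbf 1\mathbf 1^{\mathrm T}+\tau X_1,\qquad U=p(i\omega)I+CL .$$
Then
$$(UX)_{jj}=p(i\omega)X_{jj}+c_5\omega\,(e^{-i\varphi}+i\xi_j)/\sin\varphi .$$
These numbers are all real exactly when $\xi_j=-\tau\sin\varphi\,(X_1)_{jj}$ for all $j$. For small $\eta$, the right side is an affine contraction in $\xi$, and its fixed point has norm $O(\eta)$. With this $\xi$, we have $X_1\succ0$, $\|X_1\|\lesssim1$ and $1\le X_{jj}\le2$.

Write $X=\Xi\Xi^*$. Let $v_j^{\mathrm T}$ and $y_j^{\mathrm T}$ be the rows of $\Xi$ and $-U\Xi$. Then
$$d_j:=v_j^*y_j=(\omega^2-b)X_{jj}-c_5\omega\cot\varphi,$$
$$\|y_j\|^2=(UXU^*)_{jj}\lesssim|p(i\omega)|^2+c_5\omega|C| .$$

(iii) *The costs.* Let $\eta$ be small. In case I, $d_j\ge\omega^2/2$ and $|p(i\omega)|\le2\omega^2$, so $\|y_j\|^2\lesssim\eta a\omega^2$. In case II,
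$$d_j\ge c_5\omega\tan(\vartheta/2)-2b\gtrsim c_5\omega,\qquad|p(i\omega)|\le3c_5\omega,$$
so $\|y_j\|^2\lesssim\eta ac_5\omega$. Both cases give $b\le\eta^3a$. Hence $d_j>0$ and $\|y_j\|^2\le(a-b)d_j$.

The matrices $H_j=bI+y_jy_j^*/d_j$ therefore satisfy $bI\preceq H_j\preceq aI$ and $H_jv_j=bv_j+y_j$. For the costs $f_j(z)=z^*H_jz/(2c_1)$, the curves $x_j(t)=v_je^{i\omega t}$ solve (1). ∎

### C. Appendix C

Since $C$ has a pole at $0$ and the realization is minimal, there is $v$ with $\mathsf Av=0$ and $\mathsf c^{\mathrm T}v=1$. Thus $x_j=z^*$, $\lambda_j=-c_1v\otimes\nabla f_j(z^*)$ is an equilibrium with $\sum_j\lambda_j=0$. Let $\xi$ be the deviation of the full state from it, and write $x$ for the position deviation.

On the invariant subspace $\sum_j\lambda_j=0$, the dynamics are $\dot\xi=\mathbf A\xi+\mathbf Bw$ with $w=\nabla g(x)$, where
$$g(x)=c_1\sum_j\big[f_j(z^*+x_j)-f_j(z^*)-\langle\nabla f_j(z^*),x_j\rangle\big]-\tfrac b2\|x\|^2 .$$
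The function $g$ is convex and $a$-smooth, with $g(0)=0$ and $\nabla g(0)=0$. The transfer function from $w$ to $x$ is $-\mathbf W$, and $\mathbf W=1/p$ on the span of $\mathbf 1$.

By minimality, the eigenvalues of $\mathbf A$ are the zeros of $p$ and of the functions $p+\mu C$. The choice of $r$ gives $c_5\ge6r$ and $p_0:=p(-r)\in(0,b-r^2]$. Hence all these eigenvalues lie in $\operatorname{Re}s<-r$.

(i) *The frequency inequality.* Put $q=c_5/6$ and
$$J=\langle w,\dot x+2rx\rangle+q\langle w,x-w/a\rangle+\tfrac qa\langle\dot w,\dot x-\dot w/a\rangle .$$
On signals proportional to $e^{st}$, we have $J=-w^*\Pi w$, where
$$\Pi=\operatorname{Re}[(s+2r)\mathbf W]+Q\,(\operatorname{Re}\mathbf W+I/a),\qquad Q=q(1+|s|^2/a).$$
Let $s=-r+i\omega$. By (4), $\Pi\succ0$ on $\mathbf 1^\perp$. On the span of $\mathbf 1$,
$$|p|^2\Pi=rp_0+(c_5-3r)\omega^2+Q\,(\operatorname{Re}p+|p|^2/a),\qquad\operatorname{Re}p=p_0-\omega^2 .$$
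The last summand can be negative only if $-a<\operatorname{Re}p<0$. In that case $|s|^2\le2a$, so the summand is at least $-3q\omega^2$. Since $3r+3q\le c_5$, we get $\Pi\succ0$. Also $\Pi/|s|^2\to(q/a^2)I$ at infinity.

(ii) *The Lyapunov function.* Apply Lemma 2 with state $(\xi,w)$ and input $\dot w$ to obtain $V$. Along solutions of (1), convexity gives $g\le\langle w,x\rangle$. Cocoercivity of $\nabla g$ makes the last two terms of $J$ nonnegative almost everywhere. Thus $\dot g+2rg\le J$, and $\mathcal V(\xi)=V(\xi,\nabla g(x))+g(x)$ satisfies
$$\dot{\mathcal V}+2r\mathcal V\le-\epsilon\|\xi\|^2 .\tag{6}$$

To see that $\mathcal V$ is positive, replace $g$ by $\tau g$ for $\tau\in[0,1]$. The resulting $\mathcal V_\tau$ satisfies (6) along the corresponding system. For $\tau=0$, the function $e^{2rt}\mathcal V_0$ decreases to zero, so $\mathcal V_0\ge0$. If $\mathcal V_\tau\ge0$, then (6) gives
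$$\mathcal V_\tau(\xi(0))\ge\epsilon\int_0^1\|\xi\|^2dt\ge\epsilon'\|\xi(0)\|^2 .$$
Here $\epsilon'>0$ is independent of $\tau$, because the vector fields share a Lipschitz constant. Moreover, $|\mathcal V_\tau-\mathcal V_{\tau'}|$ is at most a fixed multiple of $|\tau-\tau'|\,\|\xi\|^2$. Positivity therefore extends to $\tau=1$ in finitely many steps. Now (6) gives $\|\xi(t)\|=O(e^{-rt})$. ∎

### D. Appendix D

In part 1, the bound $r\le\kappa^{-1/2}$ follows from (3). Step (i) of Appendix F gives a matching PID design. It remains to prove parts 2 and 3. The impossibility arguments use only Lemmas 3 and 4, and hence only quadratic costs.

(i) *No PID design is faster.* Let a PID design have rate $r$. With $\eta$ from Lemma 4, put
$$\delta=\eta/4,\qquad\zeta=c_2+\sqrt{c_3},\qquad\omega=\delta\min\{\zeta,\sqrt a\}.$$
Then $C=C(i\omega)=c_2+i(c_4\omega-c_3/\omega)$. If $c_2\ge\zeta/2$, then $|C|\ge\omega/(2\delta)$ and $\arg C\le2\delta$. Otherwise $c_3/\omega\ge\omega/(4\delta^2)$, so $\operatorname{Im}C\le-\omega/(2\delta)$.

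In both cases $c_5\omega\le\eta|C|$, $\arg C\in[-\pi/2,\eta]$ and $\omega^2\le\eta a$. One of the other two inequalities in condition I must fail. Therefore
$$\gamma\gtrsim\omega\min\{1,a/|C|\}.$$
If $\zeta\le\sqrt a$, then $|C|\lesssim\omega$, and $\gamma\gtrsim\min\{\sqrt{c_3},a\}$. If $\zeta>\sqrt a$, then $\omega\asymp\sqrt a$ and $|C|\le3/\omega$, so $\gamma\gtrsim a^2$. Lemma 3 now yields
$$\frac a{\kappa r}\gtrsim\min\{\sqrt{ra},\ a^2\}.$$
Since $\kappa r^2\le a\le1$, either alternative gives $r^3\lesssim\kappa^{-2}$.

(ii) *No PI design is faster.* Let $c_4=0$ and let $\mu$ be nonreal. Factor
$$s^3+c_5s^2+(b+\mu c_2)s+\mu c_3=\prod_{k=1}^3(s+z_k),\qquad\varrho=\max_k|z_k| .$$
The real parts of the $z_k$ are positive and sum to $c_5$. Comparing coefficients gives
$$c_2|\operatorname{Im}\mu|\le2c_5\varrho,\qquad c_3\operatorname{Re}\mu\le c_5\varrho^2 .$$
Evaluating the cubic at a largest root gives $\varrho^3\lesssim c_5\varrho^2+b\varrho$. Hence $\varrho\lesssim\gamma$, $c_2\lesssim c_5\gamma$ and $c_3\lesssim c_5\gamma^2$.

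By Lemma 3, $c_3\lesssim b$ implies $r\lesssim1/\kappa$. This settles the case $c_5^2\le b$. Otherwise $c_2\lesssim c_5^2$ and $c_3\lesssim c_5^3$. Put $\omega=\delta c_3/c_5^2$, so that $C=c_2-ic_5^2/\delta$. For a small constant $\delta$,
$$\omega\le c_5,\qquad c_5\omega\le\eta|C|,\qquad\arg C\in[-\tfrac\pi2,-\tfrac\pi2+\eta].$$
Condition II must fail. If $b>\eta c_5\omega$, then $c_3\lesssim b$. If $|C|>\eta a$, then $a\lesssim c_5^2\le c_5\le2a/(\kappa r)$. Both cases give $r\lesssim1/\kappa$.

(iii) *The rates are attained.* If $\|\mathbf W\|\le K\min\{1,|s|\}$ on $\mathbf 1^\perp$, then (4) holds as soon as
$$2Ka\le1,\qquad12Ka^2\le c_5,\tag{7}$$
because $|s+2r|=|s|$ on $\operatorname{Re}s=-r$. For PID controllers,
$$\mathbf W=s\,[s^3I+(c_5I+c_4L)s^2+(bI+c_2L)s+c_3L]^{-1}.$$

For part 2, fix $(c_4,c_2,c_3)=(1,2\epsilon,\epsilon^2)$. As $\epsilon\to0$, one root of $s^3+\mu(s+\epsilon)^2$ tends to $-\mu$, and the other two are $-\epsilon(1+o(1))$. Fix $\epsilon$ so that all these roots are stable for every nonzero $\mu$. By continuity and decay at infinity, the zero-free condition of Lemma 5 and the bound on $\mathbf W$ hold with one constant $K$ for all small $c_5,b,r$. Choose
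$$r=\delta\kappa^{-2/3},\qquad c_5=6r,\qquad b=6r^2 .$$
Then $a\le6\delta^2$ and $a^2/c_5=6\delta^3$. So (7) holds for a small constant $\delta$.

For part 3, take $c_4=0$ and $c_5=1$. Fix $c_2>0$ so small that $s^2+s+\mu c_2$ is stable for every nonzero $\mu$. Then fix $c_3>0$ so small that $s^3+s^2+\mu c_2s+\mu c_3$ is also stable. This is possible because its third root is $-(c_3/c_2)(1+o(1))$. The same argument gives (7) when $a$ is a small constant. Lemma 5 yields the rate $r=b=a/\kappa$. ∎

### E. Appendix E

We may assume $\psi:=\arg P_\mu(i\omega)>0$. Then $i\omega$ is not a pole of $C$, and $\psi<\pi$ by Lemma 3. We show that a violation of (5) produces a periodic solution.

Put $h=(a+b)/2$ and $\rho=(a-b)/2$. Let $k\ge1$ be an integer, and define
$$\nu=\omega/k,\qquad Z_0=p(i\nu)+\rho,\qquad Z=p(i\omega)+\mu C(i\omega)+\rho,$$
$$\psi_0=\pi-\arg p(i\nu)+\arg(a-\nu^2+ic_5\nu)\in(0,\pi).$$
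We have $P_\mu(i\omega)=(Z+\rho)/(Z-\rho)$, and $(Z_0+\rho)/(Z_0-\rho)$ has argument $\psi_0-\pi$. It follows that $\operatorname{Im}Z<0$ and
$$|Z|^2-\rho^2=2\rho|\operatorname{Im}Z|\cot\psi,\qquad\rho^2-|Z_0|^2=2\rho c_5\nu\cot\psi_0 .\tag{8}$$

Choose $Y>0$ with $Y^2=c_5\nu/(k|\operatorname{Im}Z|)$. On the closed curve $(e^{i\nu t},Ye^{i\omega t})$ in $\mathbb C^2$, prescribe
$$G=(-Z_0e^{i\nu t},\,-ZYe^{i\omega t}).$$
Take two points whose times differ by $\phi/\nu$, where $|\phi|\le\pi$. The left side of the inequality in Lemma 1 equals $c_5\nu|\sin\phi-\sin(k\phi)/k|$. By (8), that inequality is equivalent to
$$\frac12\Big|\sin\phi-\frac{\sin k\phi}k\Big|\le\cot\psi_0\,\sin^2\frac\phi2-\frac{\cot\psi}k\,\sin^2\frac{k\phi}2 .\tag{9}$$

Suppose (9) holds for all such $\phi$, and let $g$ be given by Lemma 1. Since $L$ is circulant, $\mu$ has an eigenvector $u$ with all $|u_j|=1$. The costs
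$$f_j(z,y)=c_1^{-1}\big[\tfrac h2(|z|^2+|y|^2)+g(z,\bar u_jy)\big]$$
satisfy Assumption 1. Along $x_j(t)=(e^{i\nu t},u_jYe^{i\omega t})$, they give
$$c_1\nabla f_j=\big((h-Z_0)e^{i\nu t},\ (h-Z)u_jYe^{i\omega t}\big).$$
So these curves solve (1), contradicting convergence. It remains to derive (9) from a violation of (5).

If $\omega^2\le a/2$, take $k=1$. Then (9) holds whenever $\psi\ge\psi_0$. This suffices, because $\psi_0\le\pi-\arg p(i\omega)+2c_5\omega/a$.

If $\omega^2>a/2$, take $k=\lceil\omega/\sqrt{a/2}\,\rceil$, so that $\nu^2\in[a/8,a/2]$. Then
$$\rho^2-|Z_0|^2=(\nu^2-b)(a-\nu^2)-c_5^2\nu^2\ge a^2/64,$$
and hence $\cot\psi_0\ge a/(64c_5\nu)$. A violation of (5) gives $\psi>704c_5\omega/a$. Therefore
$$\cot\psi_0\ge11k/\psi\ge k(3+1/\psi).$$
The left side of (9) is at most $k\phi^2/4\le3k\sin^2(\phi/2)$. Also $\cot\psi\le1/\psi$ and $\sin^2(k\phi/2)\le k^2\sin^2(\phi/2)$. Thus (9) holds. ∎

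### F. Appendix F

Put $\alpha=2\theta/\pi$ and $\beta=1-\alpha$, so that $\pi/(2\pi-2\theta)=1/(1+\beta)$. Step (i) attains the rate $\kappa^{-1/(1+\beta)}$, and Appendix D attains $\kappa^{-2/3}$, both up to constants. Steps (ii)–(iv) show that no design has a larger order than both.

(i) *The construction.* This step needs only that $L$ is normal. For a small constant $\delta$, take
$$r=\delta\kappa^{-1/(1+\beta)},\qquad c_5=6r,\qquad b=6r^2 .$$
Then $a\le6\delta r^\alpha$. Let $E(s)=(s+2r)^\alpha/s$.

The function $E-(2r)^\alpha/s$ is analytic on $\operatorname{Re}s\ge-r$ and vanishes at infinity. Map this half-plane to a disc and approximate uniformly by real polynomials. This gives a real proper rational function $E+\Delta$ with $|\Delta|\le\frac12\cos\theta$ on the half-plane. Set
$$C(s)=\tfrac12(s+2r)\big(1+E(s)+\Delta(s)\big).$$
For small $\delta$, this is a linear design. If $\theta=0$, take $\Delta=0$, which gives the PID design $(c_2,c_3,c_4)=(\frac12+r,\ r,\ \frac12)$.

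Fix a nonzero eigenvalue $\mu$, and write $\mu'=\mu/2$. Then $Z:=(p+\mu C)/(s+2r)=Y+\mu'E$, where
$$Y=s+4r-\frac{2r^2}{s+2r}+\mu'(1+\Delta).$$
On $\operatorname{Re}s\ge-r$, we have $\operatorname{Re}Y\gtrsim1$ and $|Y|\lesssim1+|s|$. Moreover,
$$1/E=(s+2r)^\beta-2r(s+2r)^{-\alpha},\qquad\beta\pi/2+\theta=\pi/2 .$$
Hence $\operatorname{Re}[1/(\mu'E)]\ge-2r^\beta/|\mu'|$, that is, $\operatorname{Re}(\mu'E)\ge-2|\mu'|r^\beta|E|^2$.

Since $|s+2r|\ge|s|$, we have $|E|\ge|s|^{-\beta}$. So there is a constant $\sigma_*>0$ such that $|Z|\gtrsim|E|$ for $|s|\le\sigma_*$. In that region,
$$-\operatorname{Re}(1/Z)\lesssim r^\beta,\qquad|(s+2r)Z|^{-1}\lesssim r^{-\alpha}.$$
For $|s|\ge\sigma_*$, we have $|E|\lesssim1$, so $\operatorname{Re}Z\gtrsim1$ when $\delta$ is small. The same two bounds follow, and $Z$ has no zero. Finally,
$$\frac1{2a}\ge\frac{r^{-\alpha}}{12\delta},\qquad\frac{c_5}{12a}\ge\frac{r^\beta}{12\delta}.$$
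Since $L$ is normal, (4) holds for small $\delta$. Lemma 5 gives the rate $r$.

(ii) *An auxiliary analytic function.* Let any linear design have rate $r$. If $\theta=0$, then (3) finishes the proof. Otherwise fix $\mu$ with $\arg\mu=\theta$, and put
$$W=1/(p+\mu C),\qquad P=P_\mu,\qquad B=4+6|\mu| .$$
Let $\Omega\ge2B$ be a large constant, to be fixed at the end. Until then, implied constants do not depend on $\Omega$.

If $\kappa^2r^3<1408\,\Omega^3$, there is nothing to prove. Assume the opposite. By (3),
$$\kappa\ge\kappa r\ge1408\,\Omega^3,\qquad c_5^2\le a/8,\qquad c_5\ge b,\qquad704c_5/a\le a/\Omega^3 .\tag{10}$$
By Lemma 3, $P$ is analytic with $|\arg P|<\pi$ on $\operatorname{Re}s>-r$, and $P(0)=1$. By (2), for $\operatorname{Re}s\ge0$ and $|s|\ge B$,
$$\frac2{3|s|^2}\le|W|\le\frac2{|s|^2},\qquad|\log P|\le\frac{4a}{|s|^2}.\tag{11}$$

Define
$$M(s)=\frac{p(s)}{s^2}\exp\frac{8a}{\Omega(s+\Omega)},\qquad\Lambda=\log P+\log M,$$
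with $\log M$ real on the positive axis. For $\omega>0$,
$$\arg M(i\omega)=\arg p(i\omega)-\pi-u(\omega),\qquad u(\omega)=\frac{8a\omega}{\Omega(\omega^2+\Omega^2)} .$$
We have $u\ge4a\omega/\Omega^3$ for $\omega\le\Omega$, and $u\ge4a/\omega^2$ for $\omega\ge\Omega$. In the first range, apply Lemma 6 to $\mu$ and $\bar\mu$, using (10) and $P_\mu(-i\omega)=\overline{P_{\bar\mu}(i\omega)}$. In the second range, use (11). This gives
$$\omega\operatorname{Im}\Lambda(i\omega)<0\qquad(\omega\ne0).\tag{12}$$

Since $c_5\ge b$ and $\Omega\ge8$, we also have $u(\omega)\le\arctan\omega\le\arg p(i\omega)$. Thus the bounded harmonic function $\arg M$ has modulus at most $\pi$ on the right half-plane. Consequently $|\operatorname{Im}\Lambda|<2\pi$.

The function $s\Lambda(s)$ is bounded and continuous on the closed right half-plane. By (12) and the minimum principle, its real part is positive in the interior. So for $\operatorname{Re}s\ge0$ and $s\ne0$, the value $\Lambda(s)$ lies in the slit strip
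$$\{|\operatorname{Im}\Lambda|<2\pi\}\setminus(-\infty,0].$$
On this simply connected set, $e^\Lambda-1$ has an analytic logarithm that is real for $\Lambda>0$. Its imaginary part lies in $(0,2\pi)$ on the upper half and in $(-2\pi,0)$ on the lower half, because $e^\Lambda-1$ is never a positive real there. Hence $G=MP-1$ has an analytic logarithm with
$$|\arg G|<2\pi,\qquad\omega\arg G(i\omega)<0\quad(\omega\ne0).\tag{13}$$

(iii) *Estimates on the real axis.* We use the Schwarz–Pick lemma in the following form. If $F$ is analytic and nonzero on $\operatorname{Re}s>s_0$ with $|\arg F|<k\pi/2$, then
$$|F'/F|\le k/(\operatorname{Re}s-s_0).\tag{14}$$
For $\sigma\in[r,B]$, put
$$\varepsilon(\sigma)=\frac1{\kappa r}+\frac\sigma{\Omega^2},\qquad\Phi(\sigma)=\frac{\sigma G(\sigma)}a=\Phi_0+\Phi_1,$$
where $\Phi_0=\sigma(M-1)/a$ and $\Phi_1=\sigma(a-b)MW/a$. By (3),
$$0\le\Phi_0\lesssim\frac{c_5}a+\frac1{\kappa\sigma}+\frac\sigma{\Omega^2}\lesssim\varepsilon(\sigma).$$
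Because $C(\sigma)$ is real, $\operatorname{Im}(e^{i\theta}W)=p|W|^2\sin\theta$. Since $M\ge p/\sigma^2$, this gives $0\le\operatorname{Im}(e^{i\theta}\Phi_1)\le2\sigma|\Phi_1|^2$. Therefore, for a constant $K$,
$$|\operatorname{Im}(e^{i\theta}\Phi)|\le K\varepsilon(\sigma)+4\sigma|\Phi|^2 .\tag{15}$$

Applying (14) to $P$ on $[0,r]$ gives $|P(r)|\le4$. By (3), $p(r)\le4b$, so $M(r)\lesssim b/r^2$. Hence $|\Phi(r)|\lesssim1/(\kappa r)$. At the other end, (11) gives $|\Phi_1(B)|\ge5/(8B)$.

Put $\chi=\sin\theta/(8B)$. For large $\Omega$, we thus have $|\Phi(r)|<\chi<|\Phi(B)|$. Let $\sigma_2$ be the first point of $[r,B]$ with $|\Phi|=\chi$. Let $\sigma_1$ be the last zero of $\arg G$ in $[r,\sigma_2]$, or $r$ if there is none. At such a zero, the left side of (15) is $|\Phi|\sin\theta$, and the last term is at most half of that. In either case,
$$|\Phi(\sigma_1)|\lesssim\varepsilon(\sigma_1).\tag{16}$$

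(iv) *Phase limits growth.* The sign of $\arg G$ is constant on $(\sigma_1,\sigma_2]$. Using that sign for $\pm$ (either sign if the interval is empty), define
$$y(\sigma)=\frac\sigma a\exp\Big(\frac2\pi\int_0^{\pi/2}\log|G(\sigma e^{\pm i\phi})|\,d\phi\Big).$$
By (13) and (14), the integrand differs from $\log|G(\sigma)|$ by at most $4\int_0^\phi\sec v\,dv$. This bound is integrable over $[0,\pi/2]$, so $y\asymp|\Phi|$. The Cauchy–Riemann equations and (13) give
$$\frac{\sigma y'}y=1\pm\frac2\pi\big[\arg G(\pm i\sigma)-\arg G(\sigma)\big]\le1-\frac2\pi|\arg G(\sigma)| .$$
The distance from $\theta+\arg G(\sigma)$ to $\pi\mathbb Z$ is at most $\frac\pi2|\operatorname{Im}(e^{i\theta}\Phi)|/|\Phi|$. The distance from $\theta$ to $\pi\mathbb Z$ is $\theta$. Hence
$$|\arg G(\sigma)|\ge\theta-\frac\pi2\,\frac{|\operatorname{Im}(e^{i\theta}\Phi)|}{|\Phi|}.$$
Combining this with (15), we obtain on $[\sigma_1,\sigma_2]$
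$$\sigma y'\le(\beta+4\chi\sigma)y+K'\varepsilon(\sigma)$$
for a constant $K'$. Integrate with the factor $\sigma^{-\beta}e^{-4\chi\sigma}$, and use (16) and $0<\beta<1$:
$$\chi\lesssim\sigma_1^{-\beta}\varepsilon(\sigma_1)+\int_r^B\sigma^{-1-\beta}\varepsilon(\sigma)\,d\sigma\lesssim\frac1{\kappa r^{1+\beta}}+\frac1{\Omega^2}.$$
Fix $\Omega$, depending only on $L$, so large that the last term is absorbed into the left side. Then $r\lesssim\kappa^{-1/(1+\beta)}$. Together with the case set aside in step (ii), this proves
$$r\lesssim\max\{\kappa^{-2/3},\ \kappa^{-1/(1+\beta)}\}.\qquad∎$$
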